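# A Short Proof that Scenario-Based Sequencing and Scheduling of an Operating Room is NP-Complete

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

We give a short proof of the theorem of Mancilla and Storer that appointment sequencing and scheduling over a finite list of scenarios is NP-complete, even when all jobs have the same waiting cost and the same idle cost. As in their theorem, the number of scenarios and the idle cost may grow with the instance. The reduction uses the incidence matrix of a cubic graph as the table of job durations. It therefore gives NP-completeness in the strong sense, with every duration equal to 0 or 1. A separate short argument, adapting a prefix sum construction of Dobler and Nöllenburg, shows that two scenarios suffice in the equal cost case when general integer durations are allowed.

## 2 Introduction

Appointments in an operating room are made before the lengths of the surgeries are known. An early appointment may keep the patient waiting, and a late one may leave the room empty. In the sample average approximation, the uncertainty is represented by finitely many scenarios, and the average cost of waiting, idle time and overtime is minimized. Mancilla and Storer [1] call this problem SAA-SSP. Their main theorem states that it is NP-complete even with *equal costs*, meaning one waiting penalty and one idle penalty shared by all jobs.

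Two decisions are involved: the order of the jobs and their appointment times. When idle time is expensive, the second decision can be eliminated. The cost of an order is then the gap between the average and the smallest accumulated work over the scenarios, summed over the positions. A good order is one that keeps the scenarios level.

The main idea of our proof is to let the jobs be the edges of a cubic graph and the scenarios be its vertices. An edge takes one unit of time at each of its endpoints and no time elsewhere. The average accumulated work is then the same for every order. The scenarios are level after one third and two thirds of the jobs exactly when the order lists three perfect matchings, that is, a 3-edge-coloring.

Section 3 compares this argument with earlier ones, and Section 4 gives the model. Section 5 proves the main theorem and then treats two scenarios. Section 6 concludes. The routine check of membership in NP is in Appendix A.

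## 3 Literature Review

Two lines of research bear on the proof: the complexity of appointment sequencing, and combinatorial problems about prefix sums and scenarios.

In the first line, [1] reduce from 3-Partition, using two families of jobs and two groups of repeated scenarios. Their argument consists of a lemma excluding idle time, an integrality lemma, two claims about the pattern of the sequence, and an induction on the number of blocks. The first claim is itself divided into cases and subcases. They also sketch a proof for two scenarios with job-dependent costs. We take from [1] the choice of penalties and the idea of making idle time too expensive to use, but we rely on none of its lemmas. A journal version appeared as [2]. [3] study sequencing when the appointment intervals are fixed by a template. They also prove a variant of the sequencing problem NP-hard, as reported in [4], which analyzes the smallest-variance-first rule.

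In the second line, Dobler and Nöllenburg [5] prove that ordering numbers to minimize the sum of the absolute values of their prefix sums is strongly NP-hard. Their motivation is the drawing of stacked area charts. Once idle time is excluded, however, theirs is the two-scenario case of our problem, so their result offers another route to the main theorem. It is proved through five lemmas and a corollary, including an induction on positions. Section 5.2 uses their construction and lower bound, and replaces that induction by a count. Scenarios that select a subset of the jobs, as our 0/1 durations do, are a familiar way to encode graph problems in parallel machine scheduling ([6], [7]).

The reduction in Section 5.1 needs no auxiliary jobs, repeated scenarios, case analysis or induction. Its combinatorial step is that the minimum of a list of integers is at most their mean, rounded down. We have not found this reduction in the literature. Our detailed comparison is with [1] and [5]; we did not have the full texts of [2] and [3].

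## 4 Problem Statement

We use the model of [1], with $n$ jobs and $K$ equally likely scenarios. All data are nonnegative rationals.

**Parameters**

| Symbol | Meaning |
|---|---|
| $z_j^k$ | length of job $j$ under scenario $k$ |
| $c_j^w,\ c_j^s$ | unit costs of waiting by job $j$ and of idle time after it |
| $d,\ c^l$ | end of the working day and unit cost of overtime |

**Variables**

| Symbol | Meaning |
|---|---|
| $\pi(i)$ | job in position $i$, where $\pi$ is a permutation |
| $t_i$ | appointment time of position $i$, common to all scenarios |
| $w_i^k,\ s_i^k$ | waiting at position $i$ and idle time after it, under scenario $k$ |
| $l^k,\ g^k$ | overtime and unused part of the day, under scenario $k$ |

The day begins with $t_1=0$ and $w_1^k=0$. For every scenario $k$,

$$w_{i+1}^k-s_i^k=t_i+w_i^k+z_{\pi(i)}^k-t_{i+1}\qquad(1\le i<n),\tag{1}$$

$$l^k-g^k=t_n+w_n^k+z_{\pi(n)}^k-d.\tag{2}$$

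In each equation, the two variables on the left are nonnegative and at least one of them is zero. Thus the sequence $\pi$ and the schedule $t$ determine all other variables. Their cost is

$$\frac1K\sum_{k=1}^K\Big(\sum_{i=1}^n c_{\pi(i)}^w w_i^k+\sum_{i=1}^{n-1}c_{\pi(i)}^s s_i^k+c^l l^k\Big).$$

The integer program in [1] does not impose the condition that one variable of each pair is zero. Our lower bound never uses it, so the results hold under either convention.

### 4.1 Properties of the Formulation

For a given sequence, define the *load* before position $i$ in scenario $k$, together with its mean and minimum over the scenarios:

$$p_i^k=\sum_{r<i}z_{\pi(r)}^k,\qquad \mu_i=\frac1K\sum_{k=1}^K p_i^k,\qquad m_i=\min_k p_i^k.$$

Summing (1) gives the standard fact that a job starts after all earlier work and all earlier idle time:

$$t_i+w_i^k=p_i^k+\sum_{r<i}s_r^k.\tag{3}$$

## 5 Problem Complexity

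The decision problem is the following.

**SAA-SSP.** The input consists of the parameters of Section 4 and a budget $B$. Decide whether some sequence and schedule have cost at most $B$.

This problem is in NP (Appendix A), so it remains to prove hardness. Both theorems below hold for any fixed overtime cost $c^l\ge0$.

### 5.1 The Equal Cost Case

We start from a problem that Holyer [8] proved NP-complete.

**Definition 1.** *Cubic 3-Edge-Coloring: Given a graph in which every vertex has degree three, can its edges be colored with three colors so that edges sharing a vertex get different colors? Equivalently, can its edges be partitioned into three perfect matchings?*

**Theorem 2.** *SAA-SSP is strongly NP-complete, even when every duration is 0 or 1 and every job has $c_j^w=1$ and $c_j^s=nK$.*

A cubic graph has $2h$ vertices and $3h$ edges for some $h\ge1$. Take its edges as the $n=3h$ jobs and its vertices as the $K=2h$ scenarios. Use the stated penalties, and set

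$$z_j^k=\begin{cases}1&\text{if vertex $k$ is an endpoint of edge $j$,}\\0&\text{otherwise,}\end{cases}\qquad d=3,\qquad B=\frac{3(h-1)}2.$$

The construction takes polynomial time, and all its numbers are polynomially bounded. The total duration in each scenario is $3=d$, so the following lemma applies.

**Lemma 3.** *Suppose that $c_j^w=1$ and $c_j^s=nK$ for all $j$, and that the total duration in each scenario is at most $d$. Then the least cost of a schedule for the sequence $\pi$ is*

$$F(\pi)=\sum_{i=1}^n(\mu_i-m_i).$$

*Proof.* The schedule $t_i=m_i$ gives $w_i^k=p_i^k-m_i$, with no idle time and no overtime. Its cost is $F(\pi)$.

Now take any schedule, and let $S$ be its idle time summed over all positions and scenarios. By (3),

$$p_i^k\le t_i+w_i^k\le p_i^k+S.$$

The right inequality, in a scenario of minimum load, gives $t_i\le m_i+S$. The left inequality then gives $w_i^k\ge p_i^k-m_i-S$ for every $k$. Averaging over $k$ and summing over $i$, the waiting cost is at least $F(\pi)-nS$. The idle cost is $nK\cdot S/K=nS$, so the total is at least $F(\pi)$. □

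*Proof of Theorem 2.* Each edge has two endpoints, so $\mu_i=(i-1)/h$ for every sequence. Loads are integers, so $m_i\le\lfloor\mu_i\rfloor$. Hence

$$F(\pi)\ \ge\ \sum_{i=1}^{3h}\big(\mu_i-\lfloor\mu_i\rfloor\big)=3\sum_{r=0}^{h-1}\frac rh=B.$$

By Lemma 3, a sequence can meet the budget if and only if

$$m_i=\Big\lfloor\frac{i-1}h\Big\rfloor\qquad\text{for } i=1,\dots,3h.\tag{4}$$

First suppose that the edges split into three perfect matchings, each necessarily of size $h$. List them one matching after another. Position $i$ is preceded by $\lfloor(i-1)/h\rfloor$ complete matchings, and each adds one to every load. Thus $m_i\ge\lfloor\mu_i\rfloor$, and (4) holds.

Conversely, suppose that (4) holds. At positions $h+1$ and $2h+1$ the minimum load equals the mean load, so all loads there equal 1 and 2, respectively. Every vertex therefore meets exactly one of the first $h$ edges and exactly one of the next $h$. Having degree three, it also meets exactly one of the last $h$. These three groups are perfect matchings. □

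### 5.2 The Two Scenario Case

The second complexity result of [1] concerns two scenarios, with costs allowed to depend on the job. The next theorem implies it and shows that this freedom in the costs is unnecessary. We use a problem that is strongly NP-complete [9, problem SP17].

**Definition 4.** *Numerical Matching with Target Sums: Given positive integers $a_1,\dots,a_q$ and $b_1,\dots,b_q$, and positive integer targets $e_1,\dots,e_q$, can these $3q$ items be partitioned into triples $(a,b,e)$, one item from each list, with $a+b=e$?*

**Theorem 5.** *SAA-SSP with nonnegative integer durations is strongly NP-complete, even when $K=2$ and every job has $c_j^w=1$ and $c_j^s=2n$.*

The construction and inequality (5) are adapted from [5, Section 3.1].

*Proof.* Add the largest target to every $a$ and to every target. This preserves the answer and ensures that any two $a$'s sum to more than any target. Let $E$ be the sum of the new targets. We may assume that the $a$'s and $b$'s together also sum to $E$, since otherwise the answer is no.

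Create $n=3q$ jobs, writing the durations in the two scenarios as a pair:

- a *rising* job $(x,0)$ for each item $x$ among the $a$'s and $b$'s;
- a *falling* job $(0,e)$ for each target $e$.

Use the stated penalties, with $d=E$ and $B=E/2$. All numbers are polynomially bounded in $q$ and the largest original number.

For a sequence $\pi$, let $D_i=p_i^1-p_i^2$ for $1\le i\le n+1$. Then $D_1=D_{n+1}=0$ and $\mu_i-m_i=|D_i|/2$, so

$$F(\pi)=\frac14\sum_{i=1}^n\big(|D_i|+|D_{i+1}|\big)\ \ge\ \frac14\sum_{i=1}^n|D_{i+1}-D_i|=\frac E2=B.\tag{5}$$

By Lemma 3, the sequence can meet the budget if and only if $D_iD_{i+1}\le0$ for every $i$.

Given a matching, list each triple in the order $a,e,b$. Along that triple $D$ takes the values $0,a,-b,0$, so the budget is met.

Conversely, suppose that the budget is met. Each rising job takes $D$ from a nonpositive value to a nonnegative one, and each falling job does the reverse. Hence $D=0$ between any two consecutive jobs of the same kind. Cut the sequence wherever $D=0$. Within each piece the kinds alternate, and both occur because $D$ returns to zero.

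A piece with $f$ falling jobs therefore has at most $f+1\le2f$ rising jobs. Overall there are exactly twice as many rising jobs as falling jobs, so both inequalities are tight in every piece. Each piece thus consists of one target and two items summing to it. There are $q$ pieces and none contains two $a$'s, so each contains one $a$ and one $b$. This is the required matching. □

## 6 Conclusions

The NP-hardness of SAA-SSP with equal costs follows from one estimate on waiting times and the observation that level loads in a cubic graph describe perfect matchings. The problem remains strongly NP-complete with 0/1 durations and, separately, with two scenarios. Like the reduction in [1], both reductions use an idle penalty that grows with the instance and durations that are correlated through the scenarios. They do not address independent durations.

## 7 Appendix A: Membership in NP from Section 5

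A certificate gives the sequence and, for each equation in (1) and (2), names one variable on the left to be zero. With these choices fixed, the constraints and the budget form a rational linear system of polynomial size. Its feasibility can be decided in polynomial time [10]. Some certificate gives a feasible system exactly when the budget can be met. If the zero conditions are omitted from the model, the sequence alone is a certificate. □
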